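# A short convergence proof for derivative-free Augmented Lagrangian methods with general lower-level constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diniz-Ehrhardt, Martínez and Pedroso proved global convergence of a derivative-free Augmented Lagrangian method for smooth problems, assuming an admissible subproblem solver and first-order accurate gradient approximations. In particular, feasible limit points that satisfy the Constant Positive Linear Dependence (CPLD) condition are KKT points. We give a short, self-contained proof of their theorem. The usual proofs obtain Lagrange multipliers as limits along subsequences. Here their existence follows from a single iterate close to the limit point, because finitely many polytopes that miss the origin also miss a ball around it.

**Mathematical subject classification:** 90C30, 90C56.

**Key words:** nonlinear programming, Augmented Lagrangian, derivative-free optimization, global convergence, constraint qualifications.

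## 1 Introduction

Optimization models often mix functions that can only be evaluated with simpler constraints whose gradients are known [10]. Diniz-Ehrhardt, Martínez and Pedroso [11] treated such models by penalizing the constraints of the first kind and keeping the others in the subproblems. We give a simpler proof of their main result, Theorem 4 of [11].

The problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ \ g(x)\le 0,\ \ \underline h(x)=0,\ \ \underline g(x)\le 0, \tag{1}$$

where $x\in\mathbb R^n$, $h(x)\in\mathbb R^m$ and $g(x)\in\mathbb R^p$. The underlined constraints form the *lower level*. All functions are assumed continuously differentiable. As in [11], smoothness is needed only on a set that contains the points visited and their limit points.

For $\rho>0$, $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, the Augmented Lagrangian and its gradient in $x$ are

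$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\big\|h(x)+\lambda/\rho\big\|_2^2+\big\|(g(x)+\mu/\rho)_+\big\|_2^2\Big),$$

$$\nabla L_\rho(x,\lambda,\mu)=\nabla f(x)+\nabla h(x)\big(\lambda+\rho h(x)\big)+\nabla g(x)\big(\mu+\rho g(x)\big)_+ . \tag{2}$$

Infeasibility is measured by $\Phi(x)=\|h(x)\|_2^2+\|g(x)_+\|_2^2$.

Let $x^*$ satisfy a system of constraints. A family of gradients of active constraints is *positively linearly dependent* at $x^*$ if some nontrivial linear combination of them vanishes, with nonnegative coefficients on the inequalities. The system satisfies *CPLD* at $x^*$ if each such family is linearly dependent throughout a neighborhood of $x^*$. This condition is due to Qi and Wei [13]; see also [7].

The proof in [11] reduces the theorem to Theorems 4.1 and 4.2 of Andreani, Birgin, Martínez and Schuverdt [1], which contain the difficulty. The simplest later approach known to us has two stages. The first shows that limit points satisfy approximate KKT conditions [3, 9]; a recent account is in [8]. The second passes from approximate to exact KKT conditions as follows (see Section 4 and the proof of Theorem 5.1 in [4]):

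- Carathéodory's lemma is applied at every iterate.
- The pigeonhole principle gives a subsequence with a fixed index set.
- If the new multipliers are bounded, a convergent subsequence of them is extracted.
- If they are unbounded, they are normalized, and a convergent subsequence leads to a contradiction with CPLD.

Another approach bounds the multipliers under an error bound condition [5]. To use it here, one would also have to derive that condition from CPLD.

Our proof removes the last three steps of the list and uses Carathéodory's reduction at one iterate only. Consider the convex hulls of all subfamilies of the objective gradient and the active constraint gradients at $x^*$. There are finitely many, so each either contains the origin or stays at least a fixed distance from it. One sufficiently good iterate therefore gives an *exact* Fritz John relation at $x^*$, and CPLD shows that the objective appears in it.

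This argument, the proof of Lemma 1, is our contribution, and we have not found it in the literature. The statement of the lemma is known: it says that CPLD implies the cone-continuity property of [6]. Its ingredients are classical, namely the stability of positive linear independence under perturbations (see [13]) and representations of minimal support. Kager [12] uses the latter, with a subsequence argument, to prove that finitely generated cones are closed. The estimates concerning the algorithms are condensed versions of those in [1, 9, 11]. No result of these works is assumed.

Section 2 proves the lemma and analyzes the outer iteration. Section 3 treats the box-constrained method of [11] and is not needed for the main theorem, which is proved in Section 4. Section 5 contains final remarks. Algorithms and theorems are numbered as in [11].

**Notation**

- $\|\cdot\|$ is an arbitrary norm, and $e^1,\dots,e^n$ are the coordinate vectors.
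- Vector inequalities and the positive part $y_+$ are understood componentwise.
- $\nabla h(x)$ is the matrix with columns $\nabla h_i(x)$, and similarly for the other constraints.
- The empty family of vectors is linearly independent.

## 2 Preliminary results

We call $x$ an *$\varepsilon$-KKT point* for minimizing $F$ subject to the lower-level constraints if there are $v,w$ such that

$$\|\nabla F(x)+\nabla\underline h(x)v+\nabla\underline g(x)w\|\le\varepsilon, \tag{3}$$

$$\|\underline h(x)\|\le\varepsilon,\qquad \underline g(x)\le\varepsilon, \tag{4}$$

$$w\ge0,\qquad w_i=0\ \text{ if }\ \underline g_i(x)<-\varepsilon. \tag{5}$$

The following scheme is the method of [1] when $\beta=1$.

**Algorithm 1 (Outer iteration)**

Fix $\tau\in[0,1)$, $\gamma>1$, $\beta>0$, $\rho_1>0$, $\lambda_{\min}<\lambda_{\max}$, $\mu_{\max}>0$ and positive tolerances $\varepsilon_k\to0$. Write $L_k=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$.

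**Step 1.** Choose $\bar\lambda^1\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^1\in[0,\mu_{\max}]^p$. Set $k\leftarrow1$.

**Step 2.** Find $x^k,v^k,w^k$ satisfying (4) and (5) with $\varepsilon=\varepsilon_k$, and

$$\|\nabla L_k(x^k)+z^k\|\le\beta\varepsilon_k,\quad\text{where}\quad z^k=\nabla\underline h(x^k)v^k+\nabla\underline g(x^k)w^k. \tag{6}$$

**Step 3.** Set

$$\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k),\qquad \mu^{k+1}=\big(\bar\mu^k+\rho_kg(x^k)\big)_+,$$

$$V_i^k=\max\{g_i(x^k),-\bar\mu_i^k/\rho_k\},\qquad R_k=\max\{\|h(x^k)\|_\infty,\|V^k\|_\infty\}.$$

Choose $\bar\lambda^{k+1}\in[\lambda_{\min},\lambda_{\max}]^m$ and $\bar\mu^{k+1}\in[0,\mu_{\max}]^p$.

**Step 4.** Set $\rho_{k+1}=\gamma\rho_k$ if $k>1$ and $R_k>\tau R_{k-1}$, and $\rho_{k+1}=\rho_k$ otherwise. Increase $k$ by one and return to Step 2.

Consider any system of constraints satisfied at a point $x^*$. Replace each equality $\varphi=0$ by the pair $\varphi\le0$, $-\varphi\le0$. Let $c_1\le 0,\dots,c_q\le0$ be the resulting inequalities that are active at $x^*$, and put

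$$C(x)=\Big\{\sum_{i=1}^q y_i\nabla c_i(x)\ \Big|\ y\ge0\Big\}.$$

The KKT conditions at $x^*$ for an objective $F$ say that $-\nabla F(x^*)\in C(x^*)$.

If CPLD holds at $x^*$, there is a neighborhood $U$ of $x^*$ such that, for all $x\in U$ and $S\subseteq\{1,\dots,q\}$,

$$0\in\operatorname{conv}\{\nabla c_i(x^*)\}_{i\in S}\ \Longrightarrow\ \{\nabla c_i(x)\}_{i\in S}\text{ is linearly dependent}. \tag{7}$$

Indeed, this is trivial when $S$ contains both halves of an equality, and it follows from the definition of CPLD for each of the finitely many other sets $S$.

**Lemma 1.** *Suppose that CPLD holds at $x^*$. If $x^k\to x^*$, $d^k\in C(x^k)$ and $d^k\to d$, then $d\in C(x^*)$.*

**Proof.** Put $a_0=-d$ and $a_i=\nabla c_i(x^*)$ for $i=1,\dots,q$. The polytopes $\operatorname{conv}\{a_i\}_{i\in T}$, with $\emptyset\ne T\subseteq\{0,\dots,q\}$, are closed and finite in number. Hence there is $\sigma>0$ such that any of them that contains a point of norm less than $\sigma$ contains the origin.

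Fix one $k$ so large that $x^k\in U$ and the vectors $b_0=-d^k$ and $b_i=\nabla c_i(x^k)$ satisfy $\|b_i-a_i\|<\sigma$ for $i=0,\dots,q$. Write

$$b_0+\sum_{i\in S}y_ib_i=0,\qquad y_i\ge0, \tag{8}$$

with $S\subseteq\{1,\dots,q\}$ as small as possible. Then $\{b_i\}_{i\in S}$ is linearly independent. Otherwise $\sum_{i\in S}t_ib_i=0$ with some $t_i>0$, and replacing $y$ by $y-\theta t$, where $\theta=\min\{y_i/t_i\mid t_i>0\}$, removes an index from $S$.

By (8), a convex combination of the $b_i$, $i\in S\cup\{0\}$, is zero. The same combination of the $a_i$ has norm less than $\sigma$. By the choice of $\sigma$, some convex combination of these $a_i$ is exactly zero:

$$\alpha_0a_0+\sum_{i\in S}\alpha_ia_i=0 .$$

Since $\{b_i\}_{i\in S}$ is independent, (7) excludes $\alpha_0=0$. Thus $d=\sum_{i\in S}(\alpha_i/\alpha_0)\,a_i\in C(x^*)$. □

Linear constraints satisfy CPLD and have a constant cone $C(x)$. So Lemma 1 also shows that finitely generated cones are closed.

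**Theorem 1.** *Let $x^*$ be a limit point of a sequence generated by Algorithm 1. Then:*

1. *$x^*$ satisfies the lower-level constraints.*
2. *If $\{\rho_k\}$ is bounded, $x^*$ is feasible for (1). If $\{\rho_k\}$ is unbounded and the lower-level constraints satisfy CPLD at $x^*$, then $x^*$ is a KKT point for minimizing $\Phi$ subject to those constraints.*
3. *If $x^*$ is feasible for (1) and the full system of constraints satisfies CPLD at $x^*$, then $x^*$ is a KKT point of (1).*

**Proof.** If $\{\rho_k\}$ is bounded, Step 4 gives $R_k\le\tau R_{k-1}$ for all large $k$. Therefore

$$R_k\to0\ \text{ if $\{\rho_k\}$ is bounded},\qquad \rho_k\to\infty\ \text{ otherwise}. \tag{9}$$

From now on, $k$ runs over indices along which $x^k\to x^*$.

*Part 1.* This follows from (4). Let $\underline C(x)$ be the cone associated with the lower-level constraints at $x^*$. By (5), $w_i^k=0$ eventually whenever $\underline g_i(x^*)<0$. Hence $z^k\in\underline C(x^k)$ for large $k$.

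*Part 2.* We have $\|h(x^k)\|_\infty\le R_k$ and $g(x^k)\le V^k\le R_k$, so $x^*$ is feasible if $\{\rho_k\}$ is bounded. If $\rho_k\to\infty$, then (6), (2) and the boundedness of $\bar\lambda^k,\bar\mu^k$ give

$$2z^k/\rho_k\ \to\ -2\nabla h(x^*)h(x^*)-2\nabla g(x^*)g(x^*)_+=-\nabla\Phi(x^*).$$

Lemma 1 yields $-\nabla\Phi(x^*)\in\underline C(x^*)$.

*Part 3.* Let $C(x)$ be the cone associated with all the constraints at $x^*$. If $\mu_i^{k+1}>0$, then $V_i^k=g_i(x^k)>-\bar\mu_i^k/\rho_k$, and so

$$-g_i(x^k)\le\min\{R_k,\ \mu_{\max}/\rho_k\}.$$

The right-hand side tends to zero by (9). Thus $\mu_i^{k+1}=0$ eventually whenever $g_i(x^*)<0$. Consequently, for large $k$,

$$d^k:=\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}+z^k\in C(x^k).$$

By (2) and (6), $d^k\to-\nabla f(x^*)$. Lemma 1 yields $-\nabla f(x^*)\in C(x^*)$. □

## 3 Box constraints in the lower level

In this section the lower-level constraints are $\ell-x\le0$ and $x-u\le0$, with $\ell<u$. They define a compact box $\Omega$.

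**Algorithm 2 (Box lower-level constraints [11])**

Proceed as in Algorithm 1, with the following Step 2.

**Step 2.** Choose $0<\delta_k\le\min\{\varepsilon_k,\varepsilon_k/\rho_k\}$ with $\delta_k<\min_i(u_i-\ell_i)/2$. Find $x^k\in\Omega$ such that $L_k(x^k)\le L_k(x)$ for every point $x=x^k\pm\delta_ke^i$ that lies in $\Omega$.

**Theorem 2.** *Suppose that $\nabla f,\nabla h,\nabla g$ are Lipschitz on $\Omega$. Then Algorithm 2 is well defined and is an instance of Algorithm 1 for some $\beta$. Its sequence has limit points, and each satisfies the conclusions of Theorem 1. The CPLD hypothesis in part 2 holds automatically.*

**Proof.** A minimizer of $L_k$ on the finite set $(\ell+\delta_k\mathbb Z^n)\cap\Omega$ meets the requirement of Step 2. By (2), the compactness of $\Omega$, the boundedness of $\bar\lambda^k,\bar\mu^k$ and $\rho_k\ge\rho_1$, the partial derivatives of $L_k$ are $M\rho_k$-Lipschitz on $\Omega$ in the maximum norm, with $M$ independent of $k$.

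Put $s=\nabla L_k(x^k)$. If $x^k+\delta_ke^i\in\Omega$, the Mean Value Theorem gives $s_i\ge-M\rho_k\delta_k\ge-M\varepsilon_k$. So $s_i<-M\varepsilon_k$ forces $u_i-x_i^k<\delta_k\le\varepsilon_k$, and in that case we give this upper bound the multiplier $-s_i$. Symmetrically, $s_i>M\varepsilon_k$ forces $x_i^k-\ell_i<\varepsilon_k$, and we give this lower bound the multiplier $s_i$. All other multipliers are set to zero.

Then (4) and (5) hold, and $\|s+z^k\|_\infty\le M\varepsilon_k$, which gives (6). Since $\Omega$ is compact and its constraints are linear, the remaining claims follow from Theorem 1. □

## 4 Arbitrary constraints in the lower level

The general method of [11] uses the lower-level gradients and two further ingredients. The first is an approximate gradient $G_\rho$ such that, for some constant $M$,

$$\|G_\rho(x,\lambda,\mu,\delta)-\nabla L_\rho(x,\lambda,\mu)\|\le M\rho\delta \tag{10}$$

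for all $\delta>0$, $\lambda\in[\lambda_{\min},\lambda_{\max}]^m$ and $\mu\in[0,\mu_{\max}]^p$, at the points $x$ and penalty parameters $\rho$ that occur. This is a standing assumption in [11]. The Lipschitz hypotheses made there ensure that such an approximation exists, and we have no other need for them.

The second ingredient is a solver for minimizing $L_k$ subject to the lower-level constraints. It uses no derivatives of $L_k$, generates a bounded sequence $\{x^{k,\nu}\}_{\nu\ge1}$, and has its own stopping test. It is *admissible* if, for every $\varepsilon>0$, infinitely many of its iterates are $\varepsilon$-KKT points of this subproblem and pass the test.

The clause about the test is tacit in the proof of Theorem 3 of [11]. Some such clause is necessary, since a test that is never passed would block the loop below. We use it only to prove that the loop ends.

**Algorithm 3 (General lower-level constraints [11])**

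Proceed as in Algorithm 1, with the following Step 2.

**Step 2.** Choose $0<\delta_k\le\varepsilon_k/\rho_k$ and numbers $\delta_{k,\nu}\in(0,\delta_k]$ that tend to zero as $\nu\to\infty$. For $\nu=1,2,\dots$, do the following.

**Step 2.1.** Compute $x=x^{k,\nu}$. Move to the next $\nu$ if $x$ fails the solver's test or violates (4) with $\varepsilon=\varepsilon_k$.

**Step 2.2.** Among the pairs $(v,w)$ that satisfy (5) with $\varepsilon=\varepsilon_k$, find one that minimizes

$$\|G_{\rho_k}(x,\bar\lambda^k,\bar\mu^k,\delta_{k,\nu})+\nabla\underline h(x)v+\nabla\underline g(x)w\|. \tag{11}$$

**Step 2.3.** If the minimum is at most $\varepsilon_k$, set $(x^k,v^k,w^k)=(x,v,w)$ and go to Step 3. Otherwise move to the next $\nu$.

**Theorem 3.** *Suppose that (10) holds and that the solver is admissible for every $k$. Then Algorithm 3 is well defined and is an instance of Algorithm 1 with $\beta=1+M$.*

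**Proof.** The minimum of (11) is attained, because it is the distance from a point to a finitely generated, hence closed, cone.

Fix $k$. By admissibility, there is $\nu$ with $M\rho_k\delta_{k,\nu}\le\varepsilon_k/2$ such that $x^{k,\nu}$ passes the solver's test and is an $(\varepsilon_k/2)$-KKT point. This point survives Step 2.1. Its multipliers are allowed in Step 2.2, and by (3) and (10) they give (11) a value of at most $\varepsilon_k$. So the loop stops at this $\nu$ or earlier.

The accepted triple satisfies (4) and (5), and (10) gives

$$\|\nabla L_k(x^k)+z^k\|\le\varepsilon_k+M\rho_k\delta_k\le(1+M)\varepsilon_k .\qquad\square$$

We can now prove the main theorem of [11].

**Theorem 4.** *Assume the hypotheses of Theorem 3, and suppose that the set $\{x\mid\|\underline h(x)\|\le\varepsilon,\ \underline g(x)\le\varepsilon\}$ is bounded for some $\varepsilon>0$. Then Algorithm 3 generates a well-defined, bounded sequence $\{x^k\}$, and every limit point $x^*$ has the following properties.*

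1. *$\underline h(x^*)=0$ and $\underline g(x^*)\le0$.*
2. *If $\{\rho_k\}$ is bounded, $x^*$ is feasible for (1). Otherwise, $x^*$ is a KKT point of*
$$\text{Minimize } \|h(x)\|_2^2+\|g(x)_+\|_2^2\ \text{ subject to }\ \underline h(x)=0,\ \ \underline g(x)\le0,$$
*or the lower-level constraints fail CPLD at $x^*$.*
3. *If $x^*$ is feasible for (1), then it is a KKT point of (1), or the full system of constraints of (1) fails CPLD at $x^*$.*

**Proof.** By Theorem 3, the sequence is well defined and is generated by Algorithm 1. By (4), it lies in the given bounded set once $\varepsilon_k\le\varepsilon$. Theorem 1 gives the three properties. □

## 5 Final remarks

The proof extracts no subsequence other than the one that defines $x^*$, and it never asks whether $\lambda^k,\mu^k,v^k,w^k$ are bounded or convergent. Both stationarity conclusions come from Lemma 1, whose proof needs only that polytopes are closed and one step of Carathéodory's reduction.

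The lemma uses the linear dependence supplied by CPLD at just one late iterate. It is therefore enough to assume (7) at the iterates that converge to $x^*$. Constraint qualifications that avoid a full neighborhood are studied in [2].

The gap $\sigma$ depends on the limit point, so the argument does not provide a computable stopping criterion. We also make no claim that it extends to the relaxations of CPLD discussed in [6].
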